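# Tight Bounds for Fractional Decks and Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional $k$-deck of a distribution over $n$-bit strings lists the expected number of occurrences of each $k$-bit subsequence. In their work on Random Utility Models (RUMs), Chierichetti et al. (2024) asked how large $k$ must be for this deck to approximately determine the marginals of the distribution. They proved that $k=\Omega(\sqrt n)$ is necessary.

We show that the answer is $k=n$, for every $n\ge2$ and every error below $1/2$: two explicit Markov chains have the same $(n-1)$-deck and opposite, deterministic middle bits. Consequently, at every deletion probability $d$, estimating the middle marginal to a constant error below $1/2$ takes $\Theta((1-d)^{-n})$ traces.

For each position $i$ with $\min\{i,n-i\}\to\infty$, we prove a sharp threshold at $k=(2\pm o(1))\sqrt{i(n-i)}$. The same threshold gives the slate size needed to learn the distribution of the $i$th ranked item of a RUM. For constant $d$, constant error, and $i/n$ converging in $(0,1)$, we find the exact exponential rate of the number of traces. Finally, for $k\le\sqrt n/160$ the first bit can be hidden with no error at all.

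## 1 Introduction

Ordered data is often observed through its subsequences. A user ranks a few items from a large catalog, or a channel delivers a message with some symbols missing. When every observation comes from a fresh member of a population, the most basic question concerns a single position: what is likely to be there?

Chierichetti et al. [2024] studied this question for the top position of a random ranking. They proved that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict, up to a small constant, the probability that a given item out of $n$ is a user's favorite.

They also introduced two versions of the question for a random $n$-bit string. In the *fractional $k$-deck problem*, we know the exact law of a random length-$k$ subsequence. We seek the least $k=k(n,\epsilon)$ that determines each marginal to within $\epsilon$. In *fractional trace reconstruction*, we estimate the marginals from samples, called traces. Each trace is a fresh string whose bits have been deleted independently with probability $d$. From their RUM construction, they deduced that $k(n,\epsilon)=\Omega(\sqrt n)$ for constant $\epsilon<1/2$, and that $e^{\Omega(\sqrt n)}$ traces are needed at a deletion probability $d=1-\Theta(1/\sqrt n)$.

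We determine how far these lower bounds can be raised.

**Our contributions.** Our main result is that a single random deletion can destroy all information about the middle bit (Theorem 4). Hence
$$k(n,\epsilon)=n\qquad\text{for all } n\ge2 \text{ and } \epsilon<1/2.$$
It follows that, for the middle marginal and constant error, waiting for undeleted strings is optimal up to a constant factor at every deletion probability (Corollary 9). When $d=1-\Theta(1/\sqrt n)$, the lower bound rises from $e^{\Omega(\sqrt n)}$ to $n^{(1/2-o(1))n}$. The hard sources are two-state Markov chains with position-dependent transitions.

We then treat the other positions. Suppose that $\min\{i,n-i\}\to\infty$. The optimal error for the $i$th marginal drops from $1/2-o(1)$ to $o(1)$ as $k$ crosses the semicircle
$$\kappa(n,i)=2\sqrt{i(n-i)}$$
(Theorem 7). If $d$ and $\epsilon<1/2$ are constant and $i/n$ converges in $(0,1)$, the number of traces needed is $e^{(\Phi+o(1))n}$. We give $\Phi$ in closed form (Theorem 11).

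For the first bit, Chierichetti et al. [2024] obtain marginals $\epsilon$ and $1-\epsilon$ at $k=c_\epsilon\sqrt n$, where $c_\epsilon\to0$ with $\epsilon$. We obtain marginals exactly $0$ and $1$ for $k\le\sqrt n/160$ (Theorem 5).

These results carry back to RUMs (Corollary 8). Two RUMs can agree on all slates of size at most $\sqrt n/160$ and yet have disjoint sets of possible winners in the full slate. For $\min\{i,n-i\}\to\infty$, the slate size that determines the law of the $i$th ranked item is $(1\pm o(1))\kappa(n,i)$. This holds whether one observes winners or entire rankings.

**Overview of techniques.** The two Markov chains come from a fixed-point idea. Suppose a string alternates near its center. A deletion on the left then looks like a deletion on the right of the complementary string, except that deletions can leave visible defects in the alternating pattern. We plant such defects in advance, according to the stationary law of the move that deletes a random bit from one half and extends the alternation at the center. This is a move-to-front chain [Hendricks, 1972], whose stationary law is explicit. The proof itself is a telescoping sum.

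The semicircle comes from a weighted path Laplacian. Its eigenvectors are polynomials, with eigenvalue $r(r+1)$ at degree $r$, and near position $i$ its norm is about $\kappa(n,i)^2$. Powers of this operator give both the upper and the lower bound.

For the first bit we use a weighted maximum principle. Forcing a polynomial to grow by making it change sign is an idea of Beigel [1994].

**Related work.** For a single string, $k=O(\sqrt n)$ suffices for reconstruction [Krasikov and Roditty, 1997], and $k=e^{\Omega(\sqrt{\log n})}$ is necessary [Dudík and Schulman, 2003]. At constant $d$, mean-based algorithms need $e^{\Theta(n^{1/3})}$ traces [De et al., 2017, Nazarov and Peres, 2017]. Quasipolynomially many traces suffice in general [Burudgunte et al., 2026], and polynomially many do not [OpenAI, 2026]. Our results show that the fractional problems are far harder.

Two earlier lower bounds concern random sources. Rivkin et al. [2025] prove that $e^{\Omega(\sqrt n)}$ traces are needed to estimate the marginals of a product distribution when $d=\Omega(1/\sqrt n)$. Ban et al. [2019] prove that, at constant $d$, learning a mixture of $\ell\le n^{0.499}$ strings in total variation takes $n^{\Omega(\ell)}$ traces. They slide a single 1 along a string of zeros and match moments of its position. The lower bound in Theorem 7 uses this device with an alternating block in place of the 1.

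The order of magnitude $\sqrt{i(n-i)}$ is familiar from the approximate degree of symmetric functions [Paturi, 1992]. The semicircle also bounds the region in which a polynomial is controlled by its values on an equispaced grid [Rakhmanov, 2007]. We prove the polynomial estimates we need directly.

**Organization.** Section 2 fixes notation. Sections 3 and 4 treat the middle bit and the first bit, and Section 5 proves the semicircle threshold. Sections 6 and 7 give the consequences for RUMs and for traces. Two computations are deferred to Appendix A.

## 2 Background

Let $[n]=\{1,\dots,n\}$, and let $e_i$ be the $i$th standard basis vector. We identify a polynomial with its vector of values on $[n]$. Products of vectors are pointwise.

**Fractional decks.** For a string $x$ and $y\in\{0,1\}^k$, let $f_x(y)$ be the number of $k$-sets $I$ of positions with $x_I=y$. The fractional $k$-deck of a distribution $P$ on $\{0,1\}^n$ is $f_P=\mathrm E_{x\sim P}[f_x]$. We write $P\equiv_kQ$ when the fractional $k$-decks of $P$ and $Q$ coincide.

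The vector $f_P/\binom nk$ is the law of the string left after $n-k$ successive deletions of a uniformly random bit. Hence $P\equiv_kQ$ implies $P\equiv_\ell Q$ for $\ell\le k$. The marginals of $P$ are $\mu_P(i)=\Pr_{x\sim P}[x_i=1]$.

**Definition 1 (Gap).** *For $k,i\in[n]$, let $\operatorname{gap}(n,k,i)=\max\{\mu_P(i)-\mu_Q(i)\mid P\equiv_kQ\}$.*

The best worst-case error in estimating $\mu_P(i)$ from the fractional $k$-deck is half the gap. Reversing the strings exchanges positions $i$ and $n+1-i$, so it suffices to consider $i\le\lceil n/2\rceil$.

A *$k$-test* is a function $G(x)=\sum_{y\in\{0,1\}^k}g(y)f_x(y)$ with real coefficients. A *template* is a string $z$ in which each position has a label of the form $1$, $\xi_j$, or $1-\xi_j$, with $j\in[t]$. Labels that we do not specify are $1$. For $\xi\in\{0,1\}^t$, the string $z(\xi)$ keeps the positions whose label evaluates to 1. The following is the symmetrization of Minsky and Papert [1969].

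**Observation 2.** *For every $k$-test $G$ and template $z$, there is a polynomial $p$ of degree at most $k$ such that, for $j=0,\dots,t$, the value $p(j)$ is the average of $G(z(\xi))$ over all $\xi$ of weight $j$.*

*Proof.* Each $f_{z(\xi)}(y)$ is a sum of products of $k$ labels. A multilinear monomial of degree $r$ in $\xi$ has average $\binom jr/\binom tr$. ∎

**Deletions and polynomials.** One random deletion acts on the vector of marginals by the map $D_n:\mathbb R^n\to\mathbb R^{n-1}$, where
$$(D_nv)(s)=\frac{n-s}{n}\,v(s)+\frac sn\,v(s+1).$$
Let $D_{n\to\ell}=D_{\ell+1}\cdots D_n$. Its $(s,a)$ entry is the probability that $a$ is the $s$th smallest element of a uniform $\ell$-subset of $[n]$.

Put $b_j=j(n-j)$, and let $H$ be the Laplacian of the path on $[n]$ with these edge weights:
$$(Hv)(j)=b_j\big(v(j)-v(j+1)\big)+b_{j-1}\big(v(j)-v(j-1)\big).$$
Let $g_{n,0},\dots,g_{n,n-1}$ be the orthonormal basis of $\mathbb R^n$ obtained from $1,j,j^2,\dots$ by Gram–Schmidt. For $0\le r<\ell\le n$, define
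$$\sigma_n(r,\ell)=\prod_{t=\ell+1}^n\left(1-\frac{r(r+1)}{t(t-1)}\right),$$
and set $\sigma_n(r,\ell)=0$ for $r\ge\ell$. This quantity is nonincreasing in $r$.

The next lemma collects classical properties of these polynomials (cf. Karlin and McGregor [1961]). A proof is in Appendix A.1.

**Lemma 3.** *(i) $Hg_{n,r}=r(r+1)g_{n,r}$. (ii) $D_{n\to\ell}\,g_{n,r}=\sqrt{(\ell/n)\,\sigma_n(r,\ell)}\;g_{\ell,r}$ for $r<\ell$, and $D_{n\to\ell}\,g_{n,r}=0$ for $r\ge\ell$.*

If $P\equiv_kQ$, then $D_{n\to k}(\mu_P-\mu_Q)=0$. By part (ii),
$$\langle p,\mu_P-\mu_Q\rangle=0\quad\text{for every polynomial } p \text{ of degree less than } k.\tag{1}$$

## 3 One deletion hides the middle bit

Counting dimensions shows that distinct distributions can share an $(n-1)$-deck. In this section we show that they can do so while always disagreeing on one fixed bit.

**Theorem 4 (Middle bit).** *Let $n\ge2$ and $c=\lceil n/2\rceil$. Let $P$ be the law of the string $x$ in which $x_c=1$ and, independently for each $j\in[n-1]$,*
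$$\Pr[x_j\ne x_{j+1}]=\frac{n}{2\max\{j,n-j\}}.$$
*Define $Q$ in the same way, but with $x_c=0$. Then $P\equiv_{n-1}Q$. Moreover, for every $i\in[n]$,*
$$\operatorname{gap}(n,n-1,i)=\binom{n-1}{i-1}\Big/\binom{n-1}{c-1}.$$

For example, when $n=4$, $P$ gives the strings $0101,0100,1101,1100$ probabilities $\frac49,\frac29,\frac29,\frac19$.

*Proof.* Write $\chi_T(x)=\prod_{j\in T}(2x_j-1)$. Let $y$ be obtained from $x\sim P$ by one random deletion. Since $Q$ is the image of $P$ under complementation, we must show that the law of $y$ is invariant under complementation. By Fourier inversion, it suffices to prove that $\mathrm E[\chi_S(y)]=0$ whenever $|S|$ is odd.

Under $P$, the variables $\chi_{\{j,j+1\}}(x)$ are independent, with means
$$\theta_j=-\frac{j}{n-j}\quad(j<c),\qquad\theta_j=-\frac{n-j}{j}\quad(j\ge c).$$
Since $x_c=1$, we have $\mathrm E[\chi_T(x)]=\prod_{j\in\mathcal E(T)}\theta_j$. Here $\mathcal E(T)$ is the set of $j$ for which the edge $\{j,j+1\}$ separates an odd number of elements of $T$ from $c$. If $|T|$ is odd, then $j\in\mathcal E(T)$ in exactly two cases:

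- $j<c$ and $|T\cap[j]|$ is odd;
- $j\ge c$ and $|T\cap[j]|$ is even.

Fix $S=\{s_1<\dots<s_r\}\subseteq[n-1]$ with $r$ odd, and put $s_0=0$ and $s_{r+1}=n$. If the deleted position lies in $(s_t,s_{t+1}]$, then $\chi_S(y)=\chi_{T_t}(x)$, where
$$T_t=\{s_1,\dots,s_t,\ s_{t+1}+1,\dots,s_r+1\}.$$
With $M_t=\mathrm E[\chi_{T_t}(x)]$, this gives
$$n\,\mathrm E[\chi_S(y)]=\sum_{t=0}^r(s_{t+1}-s_t)M_t=nM_r+\sum_{t=1}^rs_t(M_{t-1}-M_t).\tag{2}$$

The set $T_t$ arises from $T_{t-1}$ by moving one element from $s_t+1$ to $s_t$. Thus $\mathcal E(T_t)$ and $\mathcal E(T_{t-1})$ differ exactly in the element $s_t$. Also $|T_t\cap[s_t]|=t$.

Suppose that $t$ is odd. If $s_t<c$, then $M_t=\theta_{s_t}M_{t-1}$. If $s_t\ge c$, then $M_{t-1}=\theta_{s_t}M_t$. In both cases $(n-s_t)M_t=-s_tM_{t-1}$. For even $t$ the roles of $M_t$ and $M_{t-1}$ are exchanged. Therefore
$$s_t(M_{t-1}-M_t)=\begin{cases}-nM_t&\text{if } t \text{ is odd},\\ \phantom{-}nM_{t-1}&\text{if } t \text{ is even}.\end{cases}$$
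In (2), the terms $t=1,2$ cancel, as do $t=3,4$, and so on. The last term, $t=r$, cancels $nM_r$. This proves $P\equiv_{n-1}Q$.

For any two distributions with the same $(n-1)$-deck, the difference of the marginals lies in the kernel of $D_n$. This kernel is spanned by the vector with entries $(-1)^i\binom{n-1}{i-1}$. The difference at position $c$ has absolute value at most 1, and our pair attains 1. The formula for the gap follows. ∎

Strings of weight one, which Chierichetti et al. [2024] use, cannot give this result. Their marginals sum to 1, so the same kernel description limits their gap at $k=n-1$ to $O(1/\sqrt n)$.

## 4 Hiding the first bit exactly

Borwein et al. [1999] construct a polynomial $p$ of degree $O(\sqrt n)$ with $p(1)>\sum_{j=2}^n|p(j)|$. It underlies the upper bound of Krasikov and Roditty [1997]. By (1), it shows that $\operatorname{gap}(n,k,1)<1$ once $k$ exceeds a constant multiple of $\sqrt n$. The following theorem is therefore optimal up to the constant.

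**Theorem 5 (First bit).** *If $1\le k\le\sqrt n/160$, there are distributions $P\equiv_kQ$ on $n$-bit strings of weight $\lfloor n/2\rfloor$ with $\mu_P(1)=1$ and $\mu_Q(1)=0$.*

*Proof.* Let $m=\lfloor n/2\rfloor$, and let $\mathcal B$ be the set of $n$-bit strings of weight $m$. Suppose that the theorem fails. Then the convex hulls of $\{f_x\mid x\in\mathcal B,\ x_1=1\}$ and $\{f_x\mid x\in\mathcal B,\ x_1=0\}$ are strictly separated by a hyperplane. Constants are $k$-tests on $\mathcal B$, because $\sum_yf_x(y)=\binom nk$. So there is a $k$-test $G$ that, on $\mathcal B$, is positive when $x_1=1$ and negative when $x_1=0$.

Call a string $w$ *admissible* if it has at most $m$ ones and at most $n-m$ zeros. Let $\overline w$ be its unique extension in $\mathcal B$ of the form $w0^a1^b$. Put $M=\max_{|w|\le n/8}|G(\overline w)|>0$.

*Step 1: $|G(x)|\le e^{5k}M$ for all $x\in\mathcal B$.* Take the template $x\,0^{n-m}1^m$. Label position $j$ of $x$ by $\xi_j$. Pair it with its own position of the second half that carries the same bit, and label that position $1-\xi_j$. Then $z(\xi)=\overline{x_I}$, where $I$ is the support of $\xi$.

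Observation 2 gives a polynomial $p$ of degree at most $k$ with $p(n)=G(x)$ and $|p(j)|\le M$ at all integers $0\le j\le n/8$. Let $h=\lfloor n/(8k)\rfloor\ge n/(16k)$. Lagrange interpolation at $0,h,\dots,kh$ yields
$$|p(n)|\le M\sum_{s=0}^k\frac{n^k}{h^k\,s!\,(k-s)!}=M\,\frac{(2n/h)^k}{k!}\le(32e)^kM\le e^{5k}M.$$

*Step 2: a weighted maximum.* Choose an admissible $w$ that maximizes $|G(\overline w)|\,e^{-40k|w|/n}$. The maximum is at least $e^{-5k}M$. By Step 1, every string longer than $n/4$ has a value below $e^{5k-10k}M$. Hence $|w|\le n/4$.

*Step 3: a sign change at the maximum.* Let $s$ be the complement of the first bit of $\overline w$, and let $J=\lceil n/5\rceil$. Since $|w|+J\le m$, the padding of $\overline w$ contains at least $J$ copies of $s$. In the template $s^J\overline w$, label the first $J$ positions $\xi_1,\dots,\xi_J$. Label $J$ copies of $s$ in the padding $1-\xi_1,\dots,1-\xi_J$. We obtain a polynomial $q$ of degree at most $k$ with $q(j)=G(\overline{s^jw})$ for $j=0,\dots,J$.

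The values $q(0)$ and $q(1)$ have opposite signs. By the choice of $w$, we have $|q(j)|\le e^{40kj/n}|q(0)|$ for $j=0,\dots,J$. Thus the polynomial
$$F(j)=(1-j/n)^{40k}\,q(j)/q(0)$$
has degree at most $41k$, satisfies $F(0)=1$ and $F(1)<0$, and has absolute value at most 1 at the integers of $[0,J]$.

We finish as in Nisan and Szegedy [1994]. Let $K=\max_{[0,J]}|F'|>1$. Then $|F|\le1+K/2\le3K/2$ on $[0,J]$. Markov's inequality for polynomials gives
$$K\le\frac{2(41k)^2}{J}\max_{[0,J]}|F|\le\frac{3(41k)^2}{J}\,K.$$
Hence $k\ge\sqrt n/(41\sqrt{15})>\sqrt n/160$, a contradiction. ∎

Equivalently, for $k\le\sqrt n/160$, no linear threshold function of the $2^k$ subsequence counts computes the first bit of every string. This is not a lower bound for the ordinary $k$-deck problem, where the test may depend on the two strings being compared.

## 5 A sharp threshold for the other positions

Both sides of the threshold follow from one lemma.

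**Lemma 6 (Localization).** *For all $\delta,\epsilon\in(0,1/2)$ there is $i_0$ such that the following holds whenever $i_0\le i\le\lceil n/2\rceil$. Write $\kappa=\kappa(n,i)$ and $L=\lfloor\delta i/4\rfloor$.*

*(i) There is a polynomial $p$ of degree less than $(1+\delta)\kappa$ with $\|p-e_i\|_1\le\epsilon$.*

*(ii) There is a nonzero $\psi\in\mathbb R^n$, orthogonal to all polynomials of degree at most $(1-\delta)\kappa$, with*
$$\sum_{|j-i|\le L}(-1)^{j-i}\psi(j)\ge(1-\epsilon)\|\psi\|_1.$$

*Proof.* Throughout, $i$ is large in terms of $\delta$ and $\epsilon$. For $|j-i|\le L+1$,
$$\frac{b_j}{b_i}=\Big(1+\frac{j-i}{i}\Big)\Big(1-\frac{j-i}{n-i}\Big)\in[1-\delta/2,\,1+\delta/2].$$
Indeed, the two factors deviate from 1 in opposite directions, each by at most $(L+1)/(i-1)\le\delta/2$.

Let $v=H^Le_i$. The matrix with entries $(-1)^{j+j'}H_{jj'}$ is tridiagonal and nonnegative, and its $j$th column sums to $2(b_{j-1}+b_j)$. So $v$ is supported on $|j-i|\le L$ and satisfies $(-1)^{j-i}v(j)\ge0$. Since $\kappa^2=4b_i$, we also have
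$$(1-\delta/2)^L\kappa^{2L}\le\|v\|_1\le(1+\delta/2)^L\kappa^{2L}.\tag{3}$$

To pass from $\ell_2$ to $\ell_1$ without a loss depending on $n$, we use a Fejér kernel. Let $h=\max\{1,\lfloor\sqrt{n/(2i)}\rfloor\}$, and define
$$u(j)=\Big(\frac{\sin h\theta}{h\sin\theta}\Big)^2,\qquad\text{where }\sin^2\theta=j/n,\quad\theta\in(0,\pi/2].$$
This is a polynomial in $j$ of degree $h-1$. It has three further properties.

- Since $\kappa\ge\sqrt{in}$, we have $\deg u+1\le\sqrt n\le\delta\kappa/2$.
- Since $h^2\ge n/(8i)$, we have $0\le u(j)\le\min\{1,8i/j\}$. Hence $\|u\|_2\le4\sqrt i$.
- For $j\le2i$ we have $u(j)\ge1/3$. This is clear if $h=1$. Otherwise $h\theta\le\frac\pi2h\sin\theta\le\frac\pi2$, and so $\sin h\theta\ge\frac2\pi h\sin\theta$.

(i) Let $p_0$ be the projection of $e_i$ onto the polynomials of degree at most $(1+\delta/2)\kappa$. By Lemma 3(i) and (3),
$$\|e_i-p_0\|_2\le\frac{\|v\|_2}{((1+\delta/2)\kappa)^{2L}}\le(1+\delta/2)^{-L}.$$
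The polynomial $p=up_0/u(i)$ has degree less than $(1+\delta)\kappa$. By Cauchy–Schwarz,
$$\|p-e_i\|_1=\frac{\|u(p_0-e_i)\|_1}{u(i)}\le12\sqrt i\,(1+\delta/2)^{-L}\le\epsilon.$$

(ii) Let $v_0$ be the projection of $v$ onto the polynomials of degree at most $(1-\delta/2)\kappa-1$. By Lemma 3(i) and (3),
$$\|v_0\|_2\le((1-\delta/2)\kappa)^{2L}\le(1-\delta/2)^L\|v\|_1.$$
Put $\psi=u(v-v_0)$. If $\deg q\le(1-\delta)\kappa$, then $\langle q,\psi\rangle=\langle uq,v-v_0\rangle=0$.

By Cauchy–Schwarz, $\|uv_0\|_1\le\eta\|uv\|_1$, where $\eta=12\sqrt i\,(1-\delta/2)^L\le\epsilon/2$. The vector $uv$ has the support and the signs of $v$. So the alternating sum in the statement is at least $(1-\eta)\|uv\|_1>0$, while $\|\psi\|_1\le(1+\eta)\|uv\|_1$. ∎

**Theorem 7 (Semicircle threshold).** *For all $\delta,\epsilon\in(0,1/2)$ there is $i_0$ such that, for $i_0\le i\le\lceil n/2\rceil$ and $k\in[n]$:*

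*(i) if $k\ge(1+\delta)\kappa(n,i)$, then $\operatorname{gap}(n,k,i)\le\epsilon$;*

*(ii) if $k\le(1-\delta)\kappa(n,i)$, then $\operatorname{gap}(n,k,i)\ge1-\epsilon$. This is witnessed by distributions on at most $n$ strings, all of the same weight.*

*Proof.* (i) Let $P\equiv_kQ$, and take $p$ from Lemma 6(i). By (1),
$$\mu_P(i)-\mu_Q(i)=\langle e_i-p,\mu_P-\mu_Q\rangle\le\epsilon.$$

(ii) Put $L=\lfloor\delta i/8\rfloor$, $N=n-2L$, and $i'=i-L$. Then $i'\le\lceil N/2\rceil$, and
$$\kappa(N,i')=2\sqrt{(i-L)(n-i-L)}\ge(1-\delta/2)\kappa(n,i).$$
Apply Lemma 6(ii) to $(N,i')$ with parameters $\delta/2$ and $\epsilon/2$. The resulting $\psi\in\mathbb R^N$ is orthogonal to all polynomials of degree at most $(1-\delta)\kappa(n,i)$. In particular its entries sum to zero. Scale it so that its positive and negative parts $\psi^+$ and $\psi^-$ are probability vectors.

Let $w$ be the alternating string of length $2L+1$ whose middle bit is 1. For $a\in[N]$, define the $n$-bit string
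$$x^{(a)}=0^{a-1}\,w\,0^{N-a}.$$
Let $P$ and $Q$ be the laws of $x^{(a)}$ for $a\sim\psi^+$ and $a\sim\psi^-$, respectively.

In the template $0^{N-1}w0^{N-1}$, label the left zeros $\xi_j$ and the right zeros $1-\xi_j$. By Observation 2, $G(x^{(a)})$ is a polynomial in $a$ of degree at most $k$, for every $k$-test $G$. Hence $P\equiv_kQ$.

For $|a-i'|\le L$ we have $2x^{(a)}_i-1=(-1)^{a-i'}$. This range contains the window of Lemma 6(ii). The mass of $|\psi|$ outside that window is at most $(\epsilon/2)\|\psi\|_1$. Therefore
$$2\big(\mu_P(i)-\mu_Q(i)\big)=\sum_a\big(2x_i^{(a)}-1\big)\psi(a)\ge(1-\epsilon)\|\psi\|_1=2(1-\epsilon).\qquad∎$$

## 6 Ranks in a RUM

A RUM $R$ is a distribution over rankings of $[n]$. For a slate $S\subseteq[n]$, let $R_S(s)$ be the probability that $s$ is ranked first among the items of $S$. Let $R^{(i)}$ be the law of the item in position $i$, so that $R^{(1)}=R_{[n]}$.

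Two RUMs $A$ and $B$ *agree on $k$-winners* if $A_S=B_S$ for all slates of size at most $k$. They *agree on $k$-rankings* if they induce the same distribution over the orderings of every such slate. The second condition implies the first.

**Corollary 8 (RUMs).** *If $1\le k\le\sqrt n/160$, there are RUMs $A$ and $B$ that agree on $k$-rankings, such that $A^{(1)}$ and $B^{(1)}$ have disjoint supports.*

*Moreover, for all $\delta,\epsilon\in(0,1/2)$ there is $i_0$ such that, for $i_0\le i\le\lceil n/2\rceil$ and $k\in[n]$:*

*(i) if $k\ge(1+\delta)\kappa(n,i)$, any RUMs $A,B$ that agree on $k$-winners satisfy $d_{\rm TV}(A^{(i)},B^{(i)})\le\epsilon$;*

*(ii) if $k\le(1-\delta)\kappa(n,i)$, some RUMs $A,B$ that agree on $k$-rankings satisfy $d_{\rm TV}(A^{(i)},B^{(i)})\ge1-\epsilon$.*

*Proof.* A distribution $P$ on strings of weight $m$ defines a RUM as follows. Draw $x\sim P$. Assign the items of $[m]$ uniformly to the ones of $x$, and the other items uniformly to the zeros.

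Consider an ordering of a slate that has $a$ items in $[m]$ and $b$ items outside it. Let $y\in\{0,1\}^{a+b}$ record which entries of the ordering lie in $[m]$. This ordering has probability
$$\mathrm E_{x\sim P}[f_x(y)]\cdot\frac{(m-a)!}{m!}\cdot\frac{(n-m-b)!}{(n-m)!}.$$
So if $P\equiv_kQ$, the two RUMs agree on $k$-rankings. The item in position $i$ lies in $[m]$ with probability $\mu_P(i)$. The first claim and (ii) now follow from Theorems 5 and 7(ii).

For (i), let $\operatorname{pos}(s)$ be the position of item $s$ in a ranking drawn from $R$. For $r<k$,
$$\sum_{S\ni s,\ |S|=r+1}R_S(s)=\mathrm E\binom{n-\operatorname{pos}(s)}{r}.$$
Thus, with $p$ from Lemma 6(i), the number $\mathrm E[p(\operatorname{pos}(s))]$ is the same for $A$ and $B$. Every position holds exactly one item, so for $R\in\{A,B\}$,
$$\sum_s\big|\mathrm E[p(\operatorname{pos}(s))]-R^{(i)}(s)\big|\le\mathrm E\sum_s\big|(p-e_i)(\operatorname{pos}(s))\big|=\|p-e_i\|_1\le\epsilon.$$
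Hence $\|A^{(i)}-B^{(i)}\|_1\le2\epsilon$. ∎

## 7 Fractional trace reconstruction

Let $\tau_{d,\epsilon}(n,i)$ be the least number of traces from which some algorithm estimates $\mu_P(i)$ to within $\epsilon$, with probability at least $2/3$, for every $P$.

**Corollary 9 (Middle bit from traces).** *For all $n\ge2$, $d\in(0,1)$, and $\epsilon\in(0,1/2)$,*
$$\tfrac13(1-d)^{-n}\le\tau_{d,\epsilon}(n,\lceil n/2\rceil)\le O\big(\epsilon^{-2}(1-d)^{-n}\big).$$

*Proof.* The length of a trace does not depend on the source. Given that the length is $\ell$, the law of the trace is the normalized fractional $\ell$-deck. So traces from the two sources of Theorem 4 can be coupled to agree unless nothing is deleted. The total variation distance between $t$ traces from each is therefore at most $t(1-d)^n$. An estimator distinguishes the two sources, so this distance must be at least $1/3$.

For the upper bound, average the middle bits of the traces of length $n$. ∎

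For the other positions, define, for $\alpha\in(0,1]$,
$$\Phi_d(\alpha)=\alpha\ln\frac{(1+d)\alpha+\Delta}{(1-d)(1+\alpha)}-\ln\frac{1+d+\Delta}{2},\qquad\Delta=\sqrt{(1-d)^2+4d\alpha^2}.$$
This function is continuous, and $\Phi_d(1)=\ln\frac1{1-d}$. It is the decay rate of
$$\Lambda_n(r)=\mathrm E_{\ell\sim\operatorname{Bin}(n,1-d)}\big[\sigma_n(r,\ell)\big],$$
as we verify in Appendix A.2.

**Lemma 10.** *Fix $d\in(0,1)$. If $r<n$ and $r/n\to\alpha\in(0,1]$, then $-\frac1n\ln\Lambda_n(r)\to\Phi_d(\alpha)$.*

**Theorem 11 (Exact rate).** *Fix $d,\beta\in(0,1)$ and $\epsilon\in(0,1/2)$. If $i/n\to\beta$, then*
$$\frac1n\ln\tau_{d,\epsilon}(n,i)\to\Phi_d\Big(2\sqrt{\beta(1-\beta)}\Big).$$

*Proof.* By reversal, assume that $i\le\lceil n/2\rceil$ and $\beta\le1/2$. Write $\kappa=\kappa(n,i)$ and $\alpha=2\sqrt{\beta(1-\beta)}$. Fix a small $\delta>0$.

*Upper bound.* Let $r_0=\min\{n-1,\lfloor(1+\delta)\kappa\rfloor\}$. Lemma 6(i) gives $p=\sum_{r\le r_0}c_rg_{n,r}$ with $\|p-e_i\|_1\le\epsilon/2$. In particular $\|p\|_2\le2$.

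Let $\omega_\ell$ be the probability that a trace has length $\ell$. Choose $\ell>r_0$ with $\omega_\ell\,\sigma_n(r_0,\ell)\ge\Lambda_n(r_0)/n$, and put
$$q=\sum_{r\le r_0}\frac{c_r}{\sqrt{(\ell/n)\,\sigma_n(r,\ell)}}\;g_{\ell,r}.$$
For a trace $y$, let $Z=\langle q,y\rangle/\omega_\ell$ if $|y|=\ell$, and let $Z=0$ otherwise.

A trace of length $\ell$ has mean $D_{n\to\ell}\,\mu_P$. By Lemma 3(ii), $\mathrm E[Z]=\langle p,\mu_P\rangle$, which is within $\epsilon/2$ of $\mu_P(i)$. Also,
$$\mathrm E[Z^2]\le\frac{\ell\,\|q\|_2^2}{\omega_\ell}\le\frac{4n}{\omega_\ell\,\sigma_n(r_0,\ell)}\le\frac{4n^2}{\Lambda_n(r_0)}.$$
By Chebyshev's inequality, $O(n^2\epsilon^{-2}/\Lambda_n(r_0))$ traces suffice. Lemma 10 gives
$$\limsup\tfrac1n\ln\tau_{d,\epsilon}(n,i)\le\Phi_d\big(\min\{1,(1+\delta)\alpha\}\big).$$

*Lower bound.* Fix $\eta\in(0,1/2)$ with $(1-\eta)^2>2\epsilon$. Take $N$, $\psi$, and $x^{(a)}$ from the proof of Theorem 7(ii), with parameters $\delta$ and $\eta$. Then $\|\psi\|_2\le2$, and $\psi$ is orthogonal to $g_{N,r}$ for all $r\le r_1=\lfloor(1-\delta)\kappa\rfloor$.

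Consider the two sources that output $x^{(a)}$ with $a$ drawn from
$$\pi^\pm=(1-\eta)\psi^\pm+\frac{\eta}{N}\mathbf 1.$$
Their $i$th marginals differ by at least $(1-\eta)^2>2\epsilon$, so an estimator distinguishes them.

Suppose that $\ell-1$ of the $N-1$ padding zeros survive, and that $s-1$ of the survivors lie to the left of $w$. The trace can be generated from $(\ell,s)$ without knowing $a$. It is therefore enough to compare the laws of $(\ell,s)$.

Under both sources, $\ell-1\sim\operatorname{Bin}(N-1,1-d)$. Given $\ell$ and $a$, the value $s$ is the rank of $a$ in a uniform $\ell$-subset of $[N]$ containing $a$. Hence, given $\ell$, the law of $s$ is $\frac N\ell D_{N\to\ell}\,\pi^\pm$. Each entry of this vector is at least $\eta/\ell$. By Lemma 3(ii), the chi-squared divergence between the two laws of $(\ell,s)$ is at most
$$\mathrm E_\ell\left[\frac\ell\eta\,\Big\|\frac N\ell D_{N\to\ell}\,\psi\Big\|_2^2\right]\le\frac{4N}{\eta}\,\mathrm E_\ell\big[\sigma_N(r_1,\ell)\big]\le\frac{4N\,\Lambda_N(r_1)}{\eta(1-d)}.$$
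The last step uses $(1-d)\Pr[\operatorname{Bin}(N-1,1-d)=\ell-1]\le\Pr[\operatorname{Bin}(N,1-d)=\ell]$.

Relative entropy is at most the chi-squared divergence, and it adds over independent samples. By Pinsker's inequality, $\Omega(1/(N\Lambda_N(r_1)))$ traces are necessary. Since $N/n\to\nu=1-\delta\beta/4$, Lemma 10 gives
$$\liminf\tfrac1n\ln\tau_{d,\epsilon}(n,i)\ge\nu\,\Phi_d\big((1-\delta)\alpha/\nu\big).$$
Letting $\delta\to0$ in both bounds completes the proof. ∎

## 8 Conclusions

To determine every marginal with error below $1/2$, the fractional deck must have full length. From traces, the middle marginal is as costly to estimate as it is to see an undeleted string. For positions whose distance from both ends grows, we found the deck threshold with its leading constant. For constant deletion probability and $i/n$ converging in $(0,1)$, we found the exponential rate of the number of traces.

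Two questions remain. First, we have a gap of exactly 1 for the first and middle bits, but only $1-o(1)$ in Theorem 7. Is the gap exactly 1 throughout the interior of the semicircle? Second, the sources in Theorem 4 have exponential support. How many strings are needed for a constant gap at $k=n-1$?

## A Missing proofs

### A.1 Proof of Lemma 3

(i) Let $v$ be a monic polynomial of degree $r$. Since $b_0=b_n=0$, for every $j\in[n]$ we have $(Hv)(j)=F(j-1)-F(j)$, where
$$F(j)=j(n-j)\big(v(j+1)-v(j)\big).$$
The polynomial $F$ has degree at most $r+1$, and its coefficient of $j^{r+1}$ is $-r$. So $Hv$ has degree at most $r$, and its coefficient of $j^r$ is $r(r+1)$. As $H$ is symmetric and preserves the polynomials of degree at most $r$ for every $r$, each $g_{n,r}$ is an eigenvector with this eigenvalue.

(ii) Expanding squares gives
$$\|D_nv\|_2^2=\sum_{s=1}^{n-1}\Big[\frac{n-s}{n}v(s)^2+\frac snv(s+1)^2-\frac{b_s}{n^2}\big(v(s)-v(s+1)\big)^2\Big].$$
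Hence
$$D_n^{\mathsf T}D_n=\frac{n-1}{n}\Big(I-\frac{H}{n(n-1)}\Big).$$
By (i), the vectors $D_ng_{n,r}$ are pairwise orthogonal, with squared norms $\frac{n-1}n\big(1-\frac{r(r+1)}{n(n-1)}\big)$. In particular $D_ng_{n,n-1}=0$.

Also, $(D_nv)(s)=v(s)+\frac sn(v(s+1)-v(s))$. So $D_n$ preserves the degree $r$ of a polynomial and multiplies its leading coefficient by $1+r/n$. For $r<n-1$, it follows that $D_ng_{n,r}$ is a positive multiple of $g_{n-1,r}$. Iterating gives the claim. ∎

### A.2 Proof of Lemma 10

Since $t(t-1)-r(r+1)=(t-r-1)(t+r)$, for $\ell>r$ we have
$$\sigma_n(r,\ell)=\frac{(n-r-1)!\,(n+r)!\;\ell!\,(\ell-1)!}{(\ell-r-1)!\,(\ell+r)!\;n!\,(n-1)!}.$$
The sum defining $\Lambda_n(r)$ is within a factor $n$ of its largest term. By Stirling's formula and uniform continuity, $-\frac1n\ln\Lambda_n(r)$ converges to the minimum over $\lambda\in[\alpha,1]$ of
$$F(\lambda)=\lambda\ln\frac{\lambda}{1-d}+(1-\lambda)\ln\frac{1-\lambda}{d}+\varphi(\lambda)-\varphi(1).$$
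Here $\varphi(\lambda)=(\lambda+\alpha)\ln(\lambda+\alpha)+(\lambda-\alpha)\ln(\lambda-\alpha)-2\lambda\ln\lambda$, with $0\ln0=0$.

If $\alpha=1$, the minimum is $F(1)=\ln\frac1{1-d}=\Phi_d(1)$. Suppose that $\alpha<1$. The derivative
$$F'(\lambda)=\ln\frac{d\lambda}{(1-d)(1-\lambda)}+\ln\Big(1-\frac{\alpha^2}{\lambda^2}\Big)$$
increases from $-\infty$ to $\infty$ on $(\alpha,1)$. It vanishes when $\lambda^2-(1-d)\lambda=d\alpha^2$, that is, at $\lambda=(1-d+\Delta)/2$. At this point,
$$F(\lambda)=F(\lambda)-\lambda F'(\lambda)=\ln\frac{1-\lambda}{d(1-\alpha^2)}+\alpha\ln\frac{(\lambda+\alpha)(1-\alpha)}{(\lambda-\alpha)(1+\alpha)}.$$
With $\zeta=\lambda+\alpha-1+d$, the quadratic equation for $\lambda$ gives
$$(1-\lambda)(\lambda+d)=d(1-\alpha^2),\qquad(\lambda-\alpha)\zeta=(1-d)\alpha(1-\alpha),\qquad(\lambda+\alpha)\zeta=\alpha\big((1+d)\alpha+\Delta\big).$$
Substituting these identities yields $F(\lambda)=\Phi_d(\alpha)$. ∎
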